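\documentclass[12pt]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\mis}{mis}

\begin{document}
\title{On the accuracy of diagrams computed at low resolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\textbf{Abstract.} Resolution coresets guarantee that a weight-constrained clustering computed on a coarse image has nearly optimal cost. In grain mapping, however, the object of interest is the diagram behind the clustering. We determine how far this diagram can move when the data are merged at scale $h$. Every cell of a power diagram is recovered up to volume $O(h\sqrt{\log 2\sigma})$, where $\sigma$ is the spread of the sites. The total misclassified volume is $O(\sigma h)$. For sites in the unit cube, all size parameters are recovered up to $O(h\sqrt{\log(1/h)})$. The constants depend only on the dimension, and all three orders, including the logarithmic factors, are best possible. For anisotropic diagrams, and for general semiconcave costs, the error in the sizes is $O(h\log(1/h))$. In terms of optimal transport, discretizing the source yields first order convergence of the maps in $L^1$ and, up to a logarithm, of the potentials in $L^\infty$, without any regularity of the target.
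\end{quote}

\section{Introduction}

Clustering under constraints on the cluster weights is used to dissect a region into parts of prescribed size, for instance into electoral districts \cite{BGK} or into the grains of a polycrystal \cite{ABGLP}. In the latter application a linear program assigns voxels to grains. Its dual solution provides one \emph{size} parameter per grain, and these parameters define a diagram from which images of any resolution can be rendered.

The program is large, and much work has gone into compressing its input; see \cite{FG} for coresets in fixed dimension and \cite{PSSW} for recent dimension-free bounds. Fiedler, Gritzmann and Klemm \cite{FGK} asked how far the resolution of the image can be lowered without losing accuracy. They proved that $O(k/\epsilon^{2/3})$ voxels per axis preserve the least-squares cost of $k$ clusters up to a factor $1+\epsilon$. Such \emph{resolution coresets} are used in \cite{AFGK} to turn grain maps into diagrams.

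All of these guarantees concern the value of the objective function. They do not say whether an individual grain is in the right place, or whether the computed sizes are close to the true ones. This is not obvious. A coarse grid misjudges the volume of every cell, the constraints pass these errors on from neighbor to neighbor, and they might accumulate over many grains.

The present paper shows that the errors do accumulate, but only by the square root of a logarithm. The number of grains, their volumes and their shapes do not enter. The results also cover nonuniform tilings and, in part, nonuniform weights, two settings proposed for further study in \cite{FGK}.

Section~\ref{sec:main} introduces the problem, states the results and compares them with earlier work. Section~\ref{sec:basics} collects the tools. Sections~\ref{sec:cells}, \ref{sec:general} and~\ref{sec:sizes} prove the upper bounds, and Section~\ref{sec:lower} constructs the extremal examples. Section~\ref{sec:final} contains final remarks.

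\section{Motivation, notation, and main results}\label{sec:main}

Throughout, $[k]=\{1,\dots,k\}$, $\|\cdot\|$ is the Euclidean norm, and $u_1,\dots,u_d$ are the standard unit vectors. Unless stated otherwise, $c$ and $C$ denote positive constants which depend only on $d$ and may change from line to line.

\subsubsection*{Grain maps and diagrams}

The specimen is the cube $Q=[0,1]^d$. We are given $k\ge2$, volumes $\kappa_1,\dots,\kappa_k>0$ with sum $1$, and continuous costs $c_1,\dots,c_k:Q\to\R$. In grain mapping,
\[
c_i(x)=(x-s_i)^TA_i(x-s_i)
\]
with a set $S=\{s_1,\dots,s_k\}$ of distinct \emph{sites} and positive definite symmetric matrices $A_i$. This is the \emph{anisotropic case}. In the \emph{isotropic case}, $c_i(x)=\|x-s_i\|^2$.

A vector $\Gamma=(\gamma_1,\dots,\gamma_k)$ of \emph{sizes} defines the \emph{diagram} with cells
\[
P_i(\Gamma)=\{x\in Q:\ c_i(x)+\gamma_i\le c_j(x)+\gamma_j\ \text{ for all } j\in[k]\}.
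\]
In the isotropic case this is a power diagram. Adding a constant to all sizes changes nothing, so we compare size vectors by
\[
\osc(\Gamma-\tilde\Gamma)=\max_i(\gamma_i-\tilde\gamma_i)-\min_i(\gamma_i-\tilde\gamma_i).
\]

\subsubsection*{Resolution}

A \emph{data set of width $h$} is given by a measurable merging function $p:Q\to Q$ with finite image $\{\tilde x_1,\dots,\tilde x_n\}$ and $\|p(x)-x\|\le h$ for all $x$. The point $\tilde x_j$ carries the weight $\tilde\omega_j=\vol p^{-1}(\tilde x_j)$. A \emph{box tiling} is a data set which merges each box of a tiling of $Q$ by axis-parallel boxes into its center. The uniform box tiling with $2^\tau$ voxels per axis is the \emph{resolution set} of \cite{FGK}; its width is $\sqrt d\,2^{-\tau-1}$.

\subsubsection*{Weight-constrained clustering}

On a data set one solves the linear program
\[
\min\sum_{i,j}\tilde\xi_{ij}\tilde\omega_jc_i(\tilde x_j)\quad\text{subject to}\quad
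\tilde\xi_{ij}\ge0,\quad \sum_i\tilde\xi_{ij}=1,\quad \sum_j\tilde\xi_{ij}\tilde\omega_j=\kappa_i .
\]
Complementary slackness takes the following form; see \cite{BGK}.

\begin{proposition}\label{prop:lp}
A feasible clustering is optimal if and only if there is a vector $\tilde\Gamma$ such that $\tilde x_j\in P_i(\tilde\Gamma)$ whenever $\tilde\xi_{ij}>0$. Such a vector of \emph{optimal sizes} has this property for every optimal clustering.
\end{proposition}

The \emph{extension} of a clustering assigns $x\in Q$ in the same way as $p(x)$. Only the following property of the result will be used.

A pair $(\tilde\xi,\tilde\Gamma)$ is an \emph{$h$-solution} if $\tilde\xi_1,\dots,\tilde\xi_k:Q\to[0,1]$ are measurable, $\sum_i\tilde\xi_i=1$, $\int_Q\tilde\xi_i=\kappa_i$, and every $x$ with $\tilde\xi_i(x)>0$ has distance at most $h$ from $P_i(\tilde\Gamma)$.

By Proposition~\ref{prop:lp}, the extension of any optimal clustering of a data set of width $h$, together with any optimal sizes, is an $h$-solution. A $0$-solution is called \emph{exact}. Exact solutions exist by Kantorovich duality; see \cite{AHA} for the isotropic case.

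From now on, $(\xi,\Gamma)$ is an exact solution, $(\tilde\xi,\tilde\Gamma)$ is an $h$-solution with $0<h\le1/2$, and $P_i$, $\tilde P_i$ are their cells. Comparisons with a finite benchmark resolution follow by the triangle inequality. The volumes \emph{misclassified} by the extension and by the diagram are
\[
\mis(\tilde\xi)=\sum_i\int_{Q\setminus P_i}\tilde\xi_i,\qquad
\mis(\tilde\Gamma)=\sum_i\vol(\tilde P_i\setminus P_i).
\]

\subsubsection*{Main results}

Let $\sigma=\diam(S)/\min_{i\ne j}\|s_i-s_j\|$ be the \emph{spread} of the sites. Let $N_i$ be the number of distinct values $\lceil\log_2\|s_j-s_i\|\rceil$ with $j\ne i$. Then $N_i\le\min\{k-1,\,2+\log_2\sigma\}$. Our first result controls every single grain.

\begin{theorem}\label{th:cells}
In the isotropic case the following hold.
\begin{itemize}
\item[(a)] For every $i\in[k]$,
\[
\int_{Q\setminus P_i}\tilde\xi_i\le16\,d^{3/2}h\sqrt{N_i},\qquad
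\vol(P_i\triangle\tilde P_i)\le Ch\sqrt{N_i}.
\]
\item[(b)] Both $\mis(\tilde\xi)$ and $\mis(\tilde\Gamma)$ are at most $8d^2\sigma h$.
\end{itemize}
\end{theorem}

Thus the misclassified volume is $O(h\min\{\sigma,\,k\sqrt{\log2\sigma},\,k^{3/2}\})$. For evenly spaced sites $\sigma=O(k^{1/d})$. Then $O(k/\epsilon^d)$ voxels suffice to classify all but an $\epsilon$-fraction of the specimen correctly, so the number of voxels per grain depends only on $\epsilon$ and $d$.

We turn to the sizes. Call the costs \emph{$L$-regular} if there is a function $c_0$ such that all $f_i=c_0-c_i$ are convex and $L$-Lipschitz on $Q$. This covers every family of costs with uniformly bounded first and second derivatives. In the anisotropic case with $S\subset Q$ one can take $c_0(x)=\lambda^+\|x\|^2$ and $L=4\sqrt d\,\lambda^+$, where $\lambda^+$ is the largest eigenvalue of the $A_i$. Set
\[
\phi=\max_i(f_i-\gamma_i),\qquad \tilde\phi=\max_i(f_i-\tilde\gamma_i).
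\]
The \emph{boundary layer} $B_t$ is the set of $x\in Q$ at which the two smallest of the numbers $c_i(x)+\gamma_i$ differ by at most $t$.

\begin{theorem}\label{th:general}
For $L$-regular costs the following hold.
\begin{itemize}
\item[(a)] $\osc(\Gamma-\tilde\Gamma)\le \max_Q(\tilde\phi-\phi)-\min_Q(\tilde\phi-\phi)\le CLh\log(1/h)$.
\item[(b)] $\int_Q\|\nabla\tilde\phi-\nabla\phi\|\le CLh$.
\item[(c)] $\mis(\tilde\xi)\le\vol(B_t)+CLh^2/t$ for every $t>0$.
\end{itemize}
Statements (a) and (b) remain true if $Q$ is any convex body and the constraints read $\int_Q\xi_i\,\omega=\int_Q\tilde\xi_i\,\omega=\kappa_i$ for a probability density $\omega$ bounded between two positive constants. Then $C$ also depends on $Q$ and on these constants.
\end{theorem}

By (a), the two diagrams agree at every point outside $B_t$ for $t=CLh\log(1/h)$. By (c), $\mis(\tilde\xi)=O(h)$ whenever $\vol(B_t)=O(t)$. The condition numbers of the $A_i$ do not appear. In the isotropic case, (a) can be improved.

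\begin{theorem}\label{th:sizes}
In the isotropic case, $\osc(\Gamma-\tilde\Gamma)\le C\diam(S)\,h\sqrt{\log(1/h)}$.
\end{theorem}

None of the logarithmic factors can be removed.

\begin{theorem}\label{th:lower}
Let $d\ge2$.
\begin{itemize}
\item[(a)] Let $n$ be a power of two with $2\le n\le2^\tau$. There is an isotropic instance with $k=n^d$ and $\sigma=\sqrt d\,(n-1)$ for which the resolution set of width $h=\sqrt d\,2^{-\tau-1}$ gives $\mis(\tilde\Gamma)\ge c\sigma h$ and $\osc(\Gamma-\tilde\Gamma)\ge c\diam(S)h$.
\item[(b)] For every small $h$ there are an isotropic instance and a box tiling of width $h$ with $\osc(\Gamma-\tilde\Gamma)\ge c\diam(S)\,h\sqrt{\log(1/h)}$.
\item[(c)] There are isotropic instances of arbitrarily large spread which admit, for every small $h$, a box tiling of width $h$ with $\vol(P_i\triangle\tilde P_i)\ge ch\sqrt{\log\sigma}$ for some $i$.
\item[(d)] For every small $h$ there are $1$-regular costs, volumes, and an $h$-solution with $\osc(\Gamma-\tilde\Gamma)\ge ch\log(1/h)$.
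\end{itemize}
In (a)--(c), the optimal sizes $\tilde\Gamma$ of the data set are unique up to an additive constant.
\end{theorem}

Let us compare these results with what was known. Bansil and Kitagawa \cite{BK} bound the sum of the symmetric differences of the cells of two diagrams with the same sites by $4k$ times the $\ell_1$-distance of their volume vectors. For power diagrams that distance is $O(kh)$ in our setting, which gives $\mis(\tilde\Gamma)=O(k^2h)$. Agarwal, Raghvendra, Shirzadian and Yao \cite{ARSY} compute the sizes to high precision, but on a sequence of discretizations adapted to the current diagram rather than on a given image.

Bounds independent of $k$ come from optimal transport, where $\phi$ is the Brenier potential and $\nabla\phi$ the optimal map. Berman \cite{Be} proved that discretizing the source changes the map by $O(h^{1/2})$ in $L^2$ when source and target have regular densities on convex domains. He obtained a smaller, dimension-dependent exponent under weaker assumptions. Li and Nochetto \cite{LN} obtain order $h^{1/2}$ when the optimal map is Lipschitz, which is never the case for a clustering. Delalande and M\'erigot \cite{DM} prove H\"older stability under changes of the target, with exponent $1/2$ for the potentials in $L^2$. Theorem~\ref{th:general}(b) implies order $h^{1/2}$ in $L^2$ with no regularity, and it extends to arbitrary targets (Corollary~\ref{cor:ot}). We are not aware of an earlier uniform bound of nearly first order in this generality.

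\section{Some basics for the analysis of coarse diagrams}\label{sec:basics}

\subsubsection*{Structure of the proofs}

Both solutions give each cluster the same weight. Hence every function of the cluster index has the same mean under both. We apply this to functions of $\gamma_i-\tilde\gamma_i$: indicator functions for Theorem~\ref{th:cells}, and exponentials, in the manner of Moser \cite{Mo}, for Theorems~\ref{th:general} and~\ref{th:sizes}. The effect of merging is bounded by second differences of $\tilde\phi$. The square roots arise from first pulling the cells of one diagram apart by a distance $\beta$ and then optimizing $\beta$.

The use of a duality gap to control transport maps goes back to an argument of Ambrosio reported in \cite{Gi}; see also \cite{Be,LN}. Integral bounds on the kinks of a convex function, similar to Lemma~\ref{le:int}(a), are used in \cite{CDM}.

\subsubsection*{Second differences}

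For $\phi:\R^d\to\R$ and $v>0$ let
\[
H_v\phi(x)=\sum_{t=1}^d\bigl(\phi(x+vu_t)+\phi(x-vu_t)-2\phi(x)\bigr).
\]
This is nonnegative if $\phi$ is convex.

\begin{lemma}\label{le:local}
Let $f\le\phi$ be convex functions on $\R^d$, let $r=\phi-f$, and let $x\in\R^d$.
\begin{itemize}
\item[(a)] If $s\in\partial f(x)$ and $s'\in\partial\phi(x)$, then $v\|s-s'\|_\infty\le r(x)+H_v\phi(x)$.
\item[(b)] If $r(y)=0$ for some $y$ with $2\sqrt d\,\|y-x\|\le v$, then $r(x)\le H_v\phi(x)$.
\end{itemize}
\end{lemma}

\begin{proof}
Fix $s'\in\partial\phi(x)$. The function $e(z)=\phi(x+z)-\phi(x)-s'\cdot z$ is convex and nonnegative, and its values at the $2d$ points $\pm vu_t$ add up to $H_v\phi(x)$. Hence $e(z)\le H_v\phi(x)$ whenever $\|z\|_1\le v$.

Since $\phi(x+z)\ge f(x)+s\cdot z$, we have $(s-s')\cdot z\le r(x)+e(z)$. Taking $z=\pm vu_t$ gives (a). For (b), let $x'=2y-x$. As $r\ge0$ and $f$ is convex,
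\begin{align*}
r(x)&\le r(x)+r(x')-2r(y)\le\phi(x)+\phi(x')-2\phi(y)\\
&=e(x'-x)-2e(y-x)\le H_v\phi(x).\qedhere
\end{align*}
\end{proof}

\begin{lemma}\label{le:int}
Let $\phi$ be convex and $L$-Lipschitz on $\R^d$.
\begin{itemize}
\item[(a)] If the gradients of $\phi$ lie in a set of diameter $D$, then $\int_{[0,1]^d}H_v\phi\le dDv^2$.
\item[(b)] If $Q$ is a convex body and $F$ is Lipschitz on $Q$, then
\[
\int_QF\,H_v\phi\le C_QLv^2\int_Q\bigl(|F|+\|\nabla F\|\bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
We have $H_v\phi=\operatorname{div}V$ for the Lipschitz vector field with components
\[
V_t(x)=\int_0^v\bigl(\phi(x+\tau u_t)-\phi(x+(\tau-v)u_t)\bigr)\,d\tau .
\]
Each $V_t/v^2$ is an average of values of $\partial_t\phi$. Integrating $\partial_tV_t$ along lines parallel to $u_t$ gives (a). The divergence theorem, the bound $|V_t|\le Lv^2$ and the trace inequality $\int_{\partial Q}|F|\le C_Q\int_Q(|F|+\|\nabla F\|)$ give (b).
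\end{proof}

\subsubsection*{Reduced costs and random labels}

For $L$-regular costs, extend the $f_i$ to convex $L$-Lipschitz functions on $\R^d$. In the isotropic case we instead take $f_i(x)=s_i\cdot x$ and write $\gamma_i$ for the former $(\gamma_i+\|s_i\|^2)/2$. This leaves the cells unchanged and halves $\Gamma-\tilde\Gamma$. In this form the cells are also unchanged if all sites are translated by the same vector, or if all sites and sizes are multiplied by the same positive factor.

Define
\[
r_i=\phi-f_i+\gamma_i,\qquad \tilde r_i=\tilde\phi-f_i+\tilde\gamma_i,\qquad
w=\tilde\phi-\phi,\qquad \delta_i=\gamma_i-\tilde\gamma_i .
\]
The \emph{reduced costs} $r_i,\tilde r_i$ are nonnegative, and their zero sets in $Q$ are $P_i,\tilde P_i$. For all $i$ and $x$,
\begin{equation}\label{eq:id}
\delta_i=w(x)+r_i(x)-\tilde r_i(x).
\end{equation}

Let $x$ be uniformly distributed in $Q$, or distributed with density $\omega$ if one is given. Given $x$, draw labels $a$ and $b$ with probabilities $\xi_i(x)$ and $\tilde\xi_i(x)$, respectively. Both labels take the value $i$ with probability $\kappa_i$. Until the end of Section~\ref{sec:general} let
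\[
v=2\sqrt d\,h,\qquad H=H_v\tilde\phi .
\]
We have $r_a(x)=0$, so $\nabla f_a(x)=\nabla\phi(x)$ almost surely. Lemma~\ref{le:local} therefore gives, almost surely,
\begin{equation}\label{eq:ab}
v\|\nabla w(x)\|_\infty\le\tilde r_a(x)+H(x),\qquad \tilde r_b(x)\le H(x).
\end{equation}
Finally, $\E\delta_a=\E\delta_b$ and \eqref{eq:id} yield
\begin{equation}\label{eq:gap}
\E\,r_b(x)+\E\,\tilde r_a(x)=\E\,\tilde r_b(x)\le\E\,H(x).
\end{equation}

\section{Proof of Theorem~\ref{th:cells}}\label{sec:cells}

\subsubsection*{The misclassified volume}

By Lemma~\ref{le:local}(a), \eqref{eq:gap} and Lemma~\ref{le:int}(a), both $\|s_a-\nabla\tilde\phi(x)\|$ and $\|s_b-\nabla\tilde\phi(x)\|$ have mean at most
\[
2\sqrt d\;\E H(x)/v\le4d^2h\diam(S).
\]
Almost surely $\nabla\tilde\phi(x)$ is the site of the cell $\tilde P_j$ which contains $x$. Hence $\mis(\tilde\Gamma)=\Pr[s_a\ne\nabla\tilde\phi(x)]$, while $\mis(\tilde\xi)=\Pr[s_a\ne s_b]$. Distinct sites have distance at least $\diam(S)/\sigma$, so Markov's inequality gives (b).

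\subsubsection*{Inflating one cell}

Fix $i$, and normalize so that $s_i=0$ and $\gamma_i=\tilde\gamma_i=0$. We have to bound $m=\Pr[a\ne i,\ b=i]$.

For $\beta\ge0$ consider the sizes $\gamma_j+\beta\|s_j\|$. Let $P_j^\beta$ and $r_j^\beta$ be their cells and reduced costs, and let $a^\beta$ be the smallest $j$ with $x\in P_j^\beta$. Put $\delta_j^\beta=\delta_j+\beta\|s_j\|$, so that $\delta_i^\beta=0$. We consider the event
\[
\mathcal E_\beta=\bigl\{a^\beta\ne b,\ \ \delta_b^\beta\le0\le\delta^\beta_{a^\beta}\bigr\}.
\]

\begin{lemma}\label{le:cut}
For all $\beta\ge0$ we have $m\le\Pr[\mathcal E_\beta]+4d\beta$.
\end{lemma}

\begin{proof}
Let $n_j=s_j/\|s_j\|$ for $j\ne i$, and $n_i=0$. For $y\in P_j$ and all $l$,
\[
s_l\cdot(y+\beta n_j)-\gamma_l-\beta\|s_l\|\le s_l\cdot y-\gamma_l\le s_j\cdot y-\gamma_j,
\]
with equality throughout for $l=j$. So $P_j^\beta$ contains a translate of $P_j\cap[\beta,1-\beta]^d$, and $P_i\subset P_i^\beta$. Summing over a set $J\subset[k]$ and over its complement, we obtain
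\[
\bigl|\Pr[a^\beta\in J]-\Pr[b\in J]\bigr|\le2d\beta .
\]
For $J=\{i\}$ this gives $\Pr[a\ne i,\ a^\beta=i]\le2d\beta$. Now let $J=\{j:\delta_j^\beta<0\}$, which does not contain $i$. Then
\begin{align*}
\Pr[a^\beta\ne i,\ b=i]
&\le\Pr[a^\beta\in J,\ b\notin J]+\Pr[a^\beta\notin J\cup\{i\},\ b=i]\\
&\le2d\beta+\Pr[a^\beta\notin J,\ b\in J]+\Pr[a^\beta\notin J\cup\{i\},\ b=i].
\end{align*}
The last two events are disjoint and contained in $\mathcal E_\beta$.
\end{proof}

\begin{lemma}\label{le:average}
We have $\int_0^\infty\Pr[\mathcal E_\beta]\,d\beta\le32d^2h^2N_i$.
\end{lemma}

\begin{proof}
There are $N_i$ numbers $R\in\{2^l:l\in\Z\}$ for which some site has its norm in $(R/2,R]$. For each of them let
\[
\tilde\phi_R(y)=\max\{s_j\cdot y-\tilde\gamma_j:\ \|s_j\|\le R\},\qquad H_R=H_v\tilde\phi_R .
\]
By Lemma~\ref{le:int}(a), $\E H_R(x)\le2dRv^2=8d^2h^2R$.

Fix $x$ and $b$. Let $I_R$ be the set of those $\beta$ for which $\mathcal E_\beta$ occurs and $\max\{\|s_{a^\beta}\|,\|s_b\|\}\in(R/2,R]$. Every $\beta$ for which $\mathcal E_\beta$ occurs lies in one of these sets. By Fubini's theorem it suffices to show that $I_R$ has diameter at most $4H_R(x)/R$.

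Let $\beta\in I_R$. By \eqref{eq:id} for the modified sizes, and by Lemma~\ref{le:local}(b),
\[
r_b^\beta(x)+\delta^\beta_{a^\beta}-\delta_b^\beta
=\tilde r_b(x)-\tilde r_{a^\beta}(x)
\le\tilde\phi_R(x)-(s_b\cdot x-\tilde\gamma_b)\le H_R(x).
\]
Hence $r_b^\beta(x)$ and $-\delta_b^\beta$ both lie in $[0,H_R(x)]$.

If $\|s_b\|\ge R/4$, then $\delta_b^\beta$ grows in $\beta$ with slope at least $R/4$, and the claim follows. Otherwise $\|s_{a^\beta}\|>R/2$ for all $\beta\in I_R$. The function $\beta\mapsto r_b^\beta(x)$ is a maximum of affine functions, and at each $\beta\in I_R$ it has the subgradient $\|s_b\|-\|s_{a^\beta}\|<-R/4$. For $\beta'<\beta$ in $I_R$ we get
\[
H_R(x)\ge r_b^{\beta'}(x)-r_b^\beta(x)\ge(\beta-\beta')R/4 .\qedhere
\]
\end{proof}

Integrating Lemma~\ref{le:cut} over $0\le\beta\le m/(4d)$ gives $m^2/(8d)\le32d^2h^2N_i$. This is the first inequality in (a).

Since $\int\tilde\xi_i=\vol P_i$, we have $\int|\tilde\xi_i-\mathbf 1_{P_i}|=2m$. Moreover, $\tilde\xi_i=\mathbf 1_{\tilde P_i}$ at all points farther than $h$ from the boundary of $\tilde P_i$. As $\tilde P_i$ is a convex subset of $Q$, the remaining points have volume at most $Ch$. This gives the second inequality and completes the proof of Theorem~\ref{th:cells}.

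\section{Proof of Theorem~\ref{th:general}}\label{sec:general}

In this section $Q$ is a convex body, and constants may depend on $Q$ and on the bounds for $\omega$.

Lemma~\ref{le:int}(b) with $F=1$ gives $\E H(x)\le CLh^2$. So (b) follows from \eqref{eq:ab} and \eqref{eq:gap}. If $x\notin P_b$ and $x\notin B_t$, then $r_b(x)>t$. So (c) follows from \eqref{eq:gap} and Markov's inequality.

For (a), add a constant to $\tilde\Gamma$ so that $0$ is a median of $w$ on $Q$ with respect to volume.

\begin{lemma}\label{le:tail}
For all $t>0$, each of the sets $\{x\in Q:\pm w(x)>t\}$ has volume at most $2\vol(Q)\,e^{-ct/(Lh)}$.
\end{lemma}

\begin{proof}
By \eqref{eq:id} and \eqref{eq:ab},
\[
\delta_a\le w(x)+H(x)-v\|\nabla w(x)\|_\infty,\qquad \delta_b\ge w(x)-H(x).
\]
Since $\delta_a$ and $\delta_b$ have the same distribution, every increasing function $g$ satisfies
\begin{equation}\label{eq:dom}
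\int_Qg(w-H)\,\omega\le\int_Qg\bigl(w+H-v\|\nabla w\|_\infty\bigr)\,\omega .
\end{equation}

Let $\lambda=\pm\eta/(Lv)$ with a small constant $\eta>0$. Take $g(t)=e^{\lambda t}/\lambda$, which is increasing for both signs, and put $F=e^{\lambda w}$. We have $H\le2dLv$ and $\|\nabla w\|_\infty\le2L$. If $(2d+2)\eta\le\ln2$, then $g'$ lies between $F(x)/2$ and $2F(x)$ within distance $(2d+2)Lv$ of $w(x)$. Hence
\[
g\bigl(w+H-v\|\nabla w\|_\infty\bigr)-g(w-H)\le4FH-\tfrac12Fv\|\nabla w\|_\infty .
\]
With \eqref{eq:dom} and the bounds for $\omega$ we obtain $v\int_QF\|\nabla w\|\le C\int_QFH$. Multiply by $|\lambda|/v$ and apply Lemma~\ref{le:int}(b):
\[
\int_Q\|\nabla F\|\le C\eta\int_Q\bigl(F+\|\nabla F\|\bigr).
\]
For small $\eta$ this yields $\int_Q\|\nabla F\|\le C\eta\int_QF$. Since $1$ is a median of $F$, Poincar\'e's inequality gives
\[
\int_QF\le\vol(Q)+C\int_Q\|\nabla F\|\le\vol(Q)+C\eta\int_QF .
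\]
So $\int_QF\le2\vol(Q)$ for small $\eta$, and Markov's inequality finishes the proof.
\end{proof}

Let $|w|$ attain its maximum over $Q$ at $x_0$. The points of $Q$ within distance $h$ of $x_0$ have volume at least $ch^d$, and $|w|\ge|w(x_0)|-2Lh$ at all of them. Lemma~\ref{le:tail} thus gives $\max_Q|w|\le CLh\log(1/h)$.

Since $\kappa_i>0$, the cells $P_i$ and $\tilde P_i$ are nonempty. Evaluating \eqref{eq:id} at a point of each shows that
\begin{equation}\label{eq:range}
\min_Qw\le\delta_i\le\max_Qw\qquad(i\in[k]).
\end{equation}
This completes the proof of Theorem~\ref{th:general}. The argument does not need a finite set of labels.

\begin{corollary}\label{cor:ot}
Let $\mu$ be the measure with density $\omega$ on $Q$. Let $\tilde\mu$ be a probability measure on $Q$ which can be coupled with $\mu$ so that no mass moves farther than $h$. Let $\nu$ be any probability measure on the ball $\{\|s\|\le L\}$. Let $\phi$ and $\tilde\phi$ be convex $L$-Lipschitz functions on $\R^d$ whose subdifferentials support couplings of $\mu$ with $\nu$ and of $\tilde\mu$ with $\nu$, respectively. Then
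\[
\int_Q\|\nabla\tilde\phi-\nabla\phi\|\le CLh,\qquad
\min_{t\in\R}\max_Q|\tilde\phi-\phi-t|\le CLh\log(1/h).
\]
\end{corollary}

\begin{proof}
Use the points $s$ as labels, with $f_s(x)=s\cdot x$ and the Legendre transforms $\gamma_s=\phi^*(s)$ and $\tilde\gamma_s=\tilde\phi^*(s)$. These are bounded on a set of full $\nu$-measure. Gluing the three couplings gives $(x,a,b)$ such that $a$ and $b$ have law $\nu$, $r_a(x)=0$, and $\tilde r_b$ has a zero within distance $h$ of $x$. Nothing else about the labels was used in the estimates for $w$.
\end{proof}

\section{Proof of Theorem~\ref{th:sizes}}\label{sec:sizes}

Lemma~\ref{le:tail} works with $|\lambda|$ of order $1/h$. We now reach $\lambda$ of order $\beta/h^2$ at the price of changing $\phi$ by $O(\beta)$. Again $Q=[0,1]^d$. After translating the sites and scaling them by $1/\diam(S)$, we may assume $S\subset Q$. In the two lemmas of this section, $(\xi,\Gamma)$ may be any $h$-solution, so that the roles of the two solutions can be exchanged.

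\subsubsection*{Removing the boundary}

Let $G$ be the group generated by the reflections in the hyperplanes $\{x_t=n\}$, $t\in[d]$, $n\in\Z$. Redefine $\phi$ outside $Q$ by
\[
\phi(x)=\tfrac12\|x\|^2+\chi(x),\qquad
\chi(x)=\max_{i\in[k],\,g\in G}\bigl(\tfrac12\|s_i\|^2-\gamma_i-\tfrac12\|x-gs_i\|^2\bigr),
\]
and likewise $\tilde\phi$. For $x\in gQ$, the point $gs_i$ is a nearest copy of $s_i$, so nothing changes on $Q$. The function $\phi$ is a maximum of affine functions, and $gs_i\in\partial\phi(gy)$ for $y\in P_i$. The function $\chi$ is $G$-invariant and $\sqrt d$-Lipschitz.

The integral of a $G$-invariant function over $Q$ equals its mean over the torus $\R^d/2\Z^d$. We may therefore shift variables in such integrals without boundary terms.

\subsubsection*{Pulling the cells apart}

We move every cell slightly towards its site, as in McCann's displacement interpolation \cite{Mc}. To follow the $h$-neighborhoods of the cells, we use the continuous case of the Kneser--Poulsen conjecture.

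\begin{proposition}[Csik\'os \cite{Cs}]\label{prop:kp}
If finitely many balls in $\R^d$ move continuously so that all distances between their centers are nondecreasing, then the volume of their union is nondecreasing.
\end{proposition}

We write $\Delta$ for the Laplacian.

\begin{lemma}\label{le:reg}
For $0<\beta\le1/2$ there is a convex function $\psi$ on $\R^d$ with the following properties.
\begin{itemize}
\item[(a)] The gradient $\nabla\psi$ is $(1/\beta)$-Lipschitz. The difference $\psi-\phi$ is $G$-invariant, $C$-Lipschitz, and at most $C\beta$ in absolute value.
\item[(b)] There is a random pair $(z,a')\in Q\times[k]$ such that $\Pr[a'=i]=\kappa_i$ for all $i$, the gradient $\nabla\psi$ takes the value $s_{a'}$ within distance $2h$ of $z$, and $z$ has a density bounded by
\[
(1+C\beta)\Bigl(1-\frac{\beta}{2d}\Delta\psi\Bigr).
\]
\end{itemize}
\end{lemma}

\begin{proof}
Let
\begin{align*}
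\psi(z)&=\min_y\Bigl\{(1-\beta)\phi(y)+\frac{\|z-(1-\beta)y\|^2}{2\beta}\Bigr\}\\
&=\frac{\|z\|^2}2+(1-\beta)\min_y\Bigl\{\chi(y)+\frac{\|z-y\|^2}{2\beta}\Bigr\}.
\end{align*}
By the first formula, $\psi$ is the Moreau envelope of a convex function. So it is convex, its gradient is $(1/\beta)$-Lipschitz, and the unique minimizer is
\[
y(z)=\frac{z-\beta\nabla\psi(z)}{1-\beta}.
\]
The minimum in the second formula is $G$-invariant, $\sqrt d$-Lipschitz, and within $d\beta/2$ of $\chi(z)$. After adding a constant to $\psi$, this gives (a). The second formula also shows that $y(z)\in gQ$ for $z\in gQ$, since folding $y$ into $gQ$ preserves $\chi(y)$ and does not increase $\|z-y\|$.

For (b), let $\theta=1-\beta/2$. Let $K_i$ be the set of points of $Q$ within distance $h$ of $\theta P_i+(1-\theta)s_i$. We claim that
\begin{equation}\label{eq:hall}
\vol\bigcup_{i\in J}K_i\ge\theta^d\sum_{i\in J}\kappa_i\qquad(J\subset[k]).
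\end{equation}
Fix a positive integer $n$. For $0\le t\le1-\theta$, consider the balls of radius $\theta h$ with centers
\[
\theta\,gy+t\,gs_i\qquad(i\in J,\ y\in P_i,\ gQ\subset[0,n]^d).
\]
Since $\partial\phi$ is monotone, the distances between the centers are nondecreasing in $t$. Proposition~\ref{prop:kp} extends to this compact family of centers, by passing to a finite net and slightly larger radii. At $t=0$ the union has volume at least $\theta^dn^d\sum_{i\in J}\kappa_i$, by the definition of an $h$-solution. At $t=1-\theta$ it is covered by $(n+2)^d$ reflected copies of $\bigcup_{i\in J}K_i$. Letting $n\to\infty$ proves \eqref{eq:hall}.

Apply the max-flow min-cut theorem to the finite partition of $Q$ generated by the $K_i$. By \eqref{eq:hall}, there is a random pair $(z_0,a')$ such that $\Pr[a'=i]=\kappa_i$, $z_0\in K_{a'}$, and $z_0$ has density at most $\theta^{-d}$.

The map $\Theta(z)=(z+y(z))/2$ is Lipschitz, and almost everywhere its Jacobian matrix satisfies
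\[
\tfrac12I\preceq\frac{(2-\beta)I-\beta\nabla^2\psi}{2(1-\beta)}\preceq\frac{I-\frac\beta2\nabla^2\psi}{1-\beta}.
\]
So $\Theta$ is a bijection of $\R^d$ with $2$-Lipschitz inverse. It maps every cube $gQ$ into itself. Hence $z=\Theta^{-1}(z_0)$ lies in $Q$ almost surely, and its density is at most
\[
\theta^{-d}(1-\beta)^{-d}\det\Bigl(I-\frac\beta2\nabla^2\psi\Bigr)\le(1+C\beta)\Bigl(1-\frac\beta{2d}\Delta\psi\Bigr).
\]
Here we used that the eigenvalues of $\nabla^2\psi$ lie in $[0,1/\beta]$ and that the largest is at least $\Delta\psi/d$.

Finally, for $y\in P_i$ the point $z'=(1-\beta)y+\beta s_i$ satisfies $\nabla\psi(z')=s_i$ and $\Theta(z')=\theta y+(1-\theta)s_i$. So $z$ lies within distance $2h$ of such a point with $i=a'$.
\end{proof}

\subsubsection*{The improved exponential estimate}

From now on let
\[
v=4\sqrt d\,h,\qquad \lambda=\frac{\beta}{12dv^2},\qquad W=\tilde\phi-\psi .
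\]

\begin{lemma}\label{le:exp}
The function $F=e^{\lambda W}$ satisfies $\int_Q\|\nabla F\|\le C(\beta/h)\int_QF$.
\end{lemma}

\begin{proof}
Let $r_i'(y)=\psi(y)-s_i\cdot y+\psi^*(s_i)$. This function is nonnegative and vanishes where $\nabla\psi=s_i$. As in \eqref{eq:id}, the number
\[
\delta_i'=W(y)+r_i'(y)-\tilde r_i(y)
\]
does not depend on $y$. We estimate both sides of $\E\,e^{\lambda\delta'_{a'}}=\E\,e^{\lambda\delta_b'}$.

By Lemma~\ref{le:local}(b), $\delta'_{a'}\le W(z)+H_v\psi(z)$. Also $\lambda H_v\psi\le\lambda dv^2/\beta=1/12$. So Lemma~\ref{le:reg}(b) gives
\begin{equation}\label{eq:up}
\E\,e^{\lambda\delta'_{a'}}\le\int_QF\Bigl(1+C\beta+2\lambda H_v\psi-\frac\beta{2d}\Delta\psi\Bigr).
\end{equation}

At the uniformly distributed point $x$, Lemma~\ref{le:local} yields
\[
\tilde r_b\le H_v\tilde\phi,\qquad
v\|s_b-\nabla\tilde\phi\|_\infty\le2H_v\tilde\phi,\qquad
v\|s_b-\nabla\psi\|_\infty\le r_b'+H_v\psi .
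\]
Hence $\delta_b'\ge W+v\|\nabla W\|_\infty-H_v\psi-3H_v\tilde\phi$. With $\tilde\phi=W+\psi$ and $e^t\ge1+t$ we obtain
\begin{equation}\label{eq:low}
\E\,e^{\lambda\delta_b'}\ge\int_QF\bigl(1+\lambda v\|\nabla W\|_\infty-4\lambda H_v\psi-3\lambda H_vW\bigr).
\end{equation}

We have $\int_QF\,H_vW\le0$. Indeed, summation by parts on the torus turns this integral into the mean of
\[
-\sum_t\bigl(F(y+vu_t)-F(y)\bigr)\bigl(W(y+vu_t)-W(y)\bigr),
\]
and $F$ is an increasing function of $W$. So \eqref{eq:up} and \eqref{eq:low} imply
\begin{equation}\label{eq:energy}
v\int_Q\|\nabla F\|_\infty+\frac\beta{2d}\int_QF\Delta\psi\le C\beta\int_QF+6\lambda\int_QF\,H_v\psi .
\end{equation}

Now write $H_v\psi(y)=\sum_t\int_{-v}^v(v-|\tau|)\,\partial_{tt}\psi(y+\tau u_t)\,d\tau$ and move the shift onto $F$. We have $0\le\partial_{tt}\psi\le1/\beta$, and the mean of $|F(y-\tau u_t)-F(y)|$ over the torus is at most $v\int_Q|\partial_tF|$. Therefore
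\[
\int_QF\,H_v\psi\le v^2\int_QF\Delta\psi+\frac{dv^3}\beta\int_Q\|\nabla F\|_\infty .
\]
Insert this in \eqref{eq:energy}. As $6\lambda=\beta/(2dv^2)$, we are left with $\frac v2\int_Q\|\nabla F\|_\infty\le C\beta\int_QF$.
\end{proof}

We can now prove Theorem~\ref{th:sizes}. By Theorem~\ref{th:general} we may assume that $h$ is smaller than any given constant. Normalize $w$ as in Lemma~\ref{le:tail}, and let
\[
\beta=h\sqrt{\log(1/h)} .
\]
By Lemma~\ref{le:reg}(a) there is $t_0\le C\beta$ such that $W>t_0$ implies $w>\beta$. Replace $F$ by $e^{\lambda(W-t_0)}$, which does not affect Lemma~\ref{le:exp}. By Lemma~\ref{le:tail}, the set $U=\{y\in Q:F(y)>1\}$ has volume at most $2e^{-c\beta/h}\le1/2$. The inequalities of H\"older and Sobolev--Poincar\'e, applied to $\max\{F-1,0\}$, give
\[
\int_QF\le1+C\vol(U)^{1/d}\int_Q\|\nabla F\|\le1+C\,\frac\beta h\,e^{-c\beta/(dh)}\int_QF .
\]
For small $h$ the ratio $\beta/h$ is large, and so $\int_QF\le2$.

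Since $W$ is $C$-Lipschitz, $F$ varies by at most a constant factor on balls of radius $1/\lambda$. Hence $\max_QF\le C\lambda^d$, and
\[
\max_Qw\le C\beta+\frac{\log(C\lambda^d)}\lambda\le C\beta+\frac{Ch^2\log(1/h)}\beta\le C\beta .
\]
Exchanging the two solutions gives the same bound for $-w$. By \eqref{eq:range}, the proof is complete.

\section{Proof of Theorem~\ref{th:lower}}\label{sec:lower}

\subsubsection*{Resolution sets}

For (a), let $S=[n]^d$. Sizes which are sums of functions of the single coordinates of $s_i$ produce every product of dissections of the axes into $n$ intervals. Let the exact diagram have its walls at $x_t=j/n+2^{-\tau-2}$ for $j\in[n-1]$, $t\in[d]$, and let $\kappa_i=\vol P_i$.

Translate the walls by $y=2^{-\tau-2}(1,\dots,1)$, which adds $s_i\cdot y$ to $\gamma_i$. Then they pass through voxel centers. Split each voxel among the exact cells in proportion to volume. This clustering is compatible with the translated diagram, and hence optimal. Adjacent cells share a voxel, so Proposition~\ref{prop:lp} determines the optimal sizes up to a constant. We get $\mis(\tilde\Gamma)\ge(n-1)2^{-\tau-2}$ and $\osc(\Gamma-\tilde\Gamma)\ge d(n-1)2^{-\tau-2}$, as claimed.

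The remaining examples are planar, with $Q=[-1/2,1/2]^2$. For $d>2$, take products with a finely tiled cube.

\subsubsection*{From flows to box tilings}

Consider a power diagram with sizes $\tilde\Gamma$ whose cells have positive area. Let $E_{ij}$ be the common edge of $\tilde P_i$ and $\tilde P_j$, if there is one of positive length $|E_{ij}|$. Call it \emph{clear} if its middle third has distance at least $3h$ from $\partial Q$ and from all other cells.

\begin{lemma}\label{le:real}
Suppose that $\vol\tilde P_i-\kappa_i=\sum_jm_{ij}$ for all $i$, where $m_{ij}=-m_{ji}$, $|m_{ij}|\le h|E_{ij}|/13$ for clear edges, and $m_{ij}=0$ otherwise. Then there is a box tiling of width $h$ whose optimal sizes are $\tilde\Gamma$, uniquely up to a constant.
\end{lemma}

\begin{proof}
On the middle third of each clear edge, center axis-parallel squares of side $h$ at points $2h$ apart. Their total area is at least $h|E_{ij}|/6$. Center one tiny square at the midpoint of each other edge. All squares are disjoint, and each is halved by its edge.

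Tile the rest of $Q$ by very small boxes, and assign each box to a cell which contains its center. The resulting errors in the cell areas are arbitrarily small and have sum zero. Absorb them into the $m_{ij}$ along a spanning tree of the adjacency graph. Then $|m_{ij}|$ is still less than half the area of the squares on $E_{ij}$. So we can meet the constraints by splitting each square between its two clusters, with both parts positive. Proposition~\ref{prop:lp} gives optimality and uniqueness.
\end{proof}

\subsubsection*{Rosettes}

For a large integer $m$ let
\[
M=\lceil6\sqrt m\rceil,\qquad \alpha=\frac\pi M,\qquad \zeta=\frac{2\cos\alpha-1}{2-\cos\alpha}.
\]
Then $1-\zeta\le\frac32\alpha^2$, and so $\zeta^m\ge1/2$. Let $(q,\varrho)$ be $(1/2,\zeta)$ or $(\zeta,1/2)$. In both cases
\begin{equation}\label{eq:q}
\cos\alpha-\varrho=q(1-\varrho\cos\alpha)>0 .
\end{equation}
With $n_l=(\cos l\alpha,\sin l\alpha)$, \emph{ring} $j\in\{0,\dots,m\}$ consists of the $M$ sites $\varrho^jn_l$ with $l\equiv j\pmod2$. Given positive numbers $t_1,\dots,t_m$ with $t_1<1/2$ and $t_{j+1}\le qt_j$, give all sites of ring $j$ the size $\gamma^{(j)}$, where
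\begin{equation}\label{eq:ring}
\gamma^{(j-1)}-\gamma^{(j)}=\varrho^{j-1}(\cos\alpha-\varrho)\,t_j .
\end{equation}

By symmetry it suffices to describe the diagram in the sector spanned by $n_0$ and $n_1$. There the best site of ring $j$ is $\varrho^je_j$, where $e_j=n_0$ for even $j$ and $e_j=n_1$ for odd $j$. By \eqref{eq:q} and \eqref{eq:ring}, ring $j$ is at least as good as ring $j-1$ exactly in the triangle
\[
T_j=\operatorname{conv}\{0,\ t_je_j,\ qt_je_{j-1}\}.
\]
These triangles are nested. Hence ring $0$ occupies the part of the sector outside $T_1$, and ring $j\ge1$ occupies $T_j\setminus T_{j+1}$, where $T_{m+1}=\emptyset$. Let $E_j$ be the side of $T_j$ opposite to the origin. In the adjacency graph, the $2M$ copies of $E_j$ form a cycle through all cells of rings $j-1$ and $j$.

\subsubsection*{Accumulating errors in the sizes}

For (b), take $(q,\varrho)=(1/2,\zeta)$ and $m=\lfloor\frac14\log_2(1/h)\rfloor$. The exact diagram has $t_j=4^{-j}$ and defines the $\kappa_i$. The sizes $\tilde\Gamma$ belong to $\tilde t_j=t_j+\epsilon$ with $\epsilon=h/(13\alpha)$.

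Since $t_m\ge\sqrt h$, we have $\tilde t_{j+1}\le\tilde t_j/3$ for small $h$. The middle third of $\tilde E_j$ then has distance at least $c\alpha t_j\ge3h$ from $\partial Q$ and from all cells other than its own two. So $\tilde E_j$ is clear.

The hypothesis of Lemma~\ref{le:real} holds with the flow $\vol(\tilde T_j\setminus T_j)$ from ring $j$ to ring $j-1$ across each copy of $\tilde E_j$. Indeed, $|\tilde E_j|\ge\tilde t_j/2$, and so
\[
\vol(\tilde T_j\setminus T_j)=\tfrac14(\tilde t_j^{\,2}-t_j^2)\sin\alpha\le\tfrac12\alpha\epsilon\tilde t_j\le h|\tilde E_j|/13 .
\]
We have $\varrho^m\ge1/2$ and $\cos\alpha-\varrho=\sin^2\alpha/(2-\cos\alpha)\ge\alpha^2/2$. Thus \eqref{eq:ring} gives
\[
\osc(\Gamma-\tilde\Gamma)\ge m\alpha^2\epsilon/4\ge ch\sqrt m .
\]
As $\diam(S)\le2$, this proves (b).

\subsubsection*{Accumulating errors in one cell}

For (c), take $(q,\varrho)=(\zeta,1/2)$ and $t_j=q^{j-1}/4$. Then $c/M\le|E_j|\le C/M$ for all $j$. Add the site $0$, with its size chosen so that its cell $Z$ is a regular $M$-gon of inradius $1/16$. Since $qt_m\ge1/8$, the cell $Z$ touches only cells of ring $m$. This diagram defines the $\kappa_i$, and $m\le\log_2\sigma\le Cm$.

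Obtain $\tilde\Gamma$ by adding $\epsilon(j-1)\,s\cdot u_1$ to the size of each site $s$ of ring $j\ge1$. For small $\epsilon$ this translates $Z$ by $\epsilon(m-1)u_1$.

We compute the change of the cell areas to first order in $\epsilon$. It vanishes for $Z$ and for ring $0$. Consider a cell of ring $j\ge1$ with site $s$, and subtract the translation $\epsilon(j-1)u_1$. Then only its edges to rings $j\pm1$ can move, and there are at most four of them. The edge to a site $s'$ moves by at most $\epsilon\|s'\|/\|s-s'\|\le2\epsilon$. So the first order change of the area is at most $C\epsilon/M$ in absolute value.

The sum of these changes over one ring is zero. Indeed, it is a linear function of the direction $u_1$ which is invariant under rotation by $2\pi/M$. Hence the changes in ring $j$ can be balanced along the cycle of copies of $E_j$, with flows of at most $C\epsilon$. The remaining changes are $o(\epsilon)$ and have sum zero. We balance them along a spanning tree of the adjacency graph of the exact diagram.

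For fixed $m$ and small $h$, Lemma~\ref{le:real} therefore applies with $\epsilon=ch/M$. The cell $Z$ moves by at least $chm/M\ge ch\sqrt m$, which proves (c).

\subsubsection*{General costs}

For (d), let $m=\lfloor\frac18\log_2(1/h)\rfloor$. For $j\in[m]$ put
\[
\rho_j=8^{-j-1},\qquad g_j(x)=(x_1-2^{-j-1})^2+|x_2| ,
\]
and let $\tau=2^{-m}\rho_m^2$. Then $h\le\tau$ for small $h$. The lenses $\{g_j\le3\rho_j^2\}$ are disjoint. Define $b_1,\dots,b_m$ and $f_0,\dots,f_m$ by
\[
b_l=\max\Bigl\{-\tau,\ \max_{l\le j\le m}2^{l-j}\bigl((2-l/m)\rho_j^2-g_j\bigr)\Bigr\},\qquad
f_l=2(x_1^2+|x_2|)+b_1+\dots+b_l .
\]
Outside the lenses all $b_l$ are constant. Near the $j$th lens, $b_l+2^{l-j}g_j$ is convex for $l\le j$, and $b_l$ is constant for $l>j$. Since $\sum_{l\le j}2^{l-j}<2$, all $f_l$ are convex and $C$-Lipschitz on $Q$. We use the costs $-f_l$.

For the sizes $\gamma_l=-l\epsilon$ with $0\le\epsilon<\tau$, the cells with index at least $l\ge1$ fill the set
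\[
U_l(\epsilon)=\{b_l+\epsilon\ge0\}=\bigcup_{j\ge l}\bigl\{g_j\le(2-l/m)\rho_j^2+2^{j-l}\epsilon\bigr\},
\]
because these sets are nested. Let $\epsilon=0$ define the exact solution, and let $\epsilon=h/5$ define $\tilde\Gamma$. The area of $\{g_j\le t\}$ is $\frac83t^{3/2}$. Hence
\[
V_l=\vol\bigl(U_l(\epsilon)\setminus U_l(0)\bigr)\le4\sqrt3\,\epsilon\sum_{j\ge l}2^{j-l}\rho_j\le2\rho_lh .
\]
With $t=(2-l/m)\rho_l^2+\epsilon$, the shell $\{t-h\le g_l\le t\}$ lies in $\tilde P_l$, is within distance $h$ of $\tilde P_{l-1}$, and has area at least $2\rho_lh$. For each $l\in[m]$, reassign a part of area $V_l$ of this shell from cluster $l$ to cluster $l-1$. This restores all volumes and gives an $h$-solution with $\osc(\Gamma-\tilde\Gamma)=mh/5$. Dividing costs and sizes by $C$ completes the proof.

\section{Final remarks}\label{sec:final}

In the isotropic case, the bounds for single cells and for the sizes are tight for box tilings, and the bound $O(\sigma h)$ for the misclassified volume is tight already for uniform ones. The examples which force the logarithmic factors use tilings adapted to the diagram. We do not know whether these factors are needed for uniform resolution sets. Nor do we know the worst-case misclassified volume in terms of $k$ alone; Theorem~\ref{th:cells} gives $O(k^{3/2}h)$.

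The costs in Theorem~\ref{th:lower}(d) are not quadratic. For anisotropic diagrams, the worst-case error in the sizes thus lies between the orders $h\sqrt{\log(1/h)}$ and $h\log(1/h)$. It would also be of practical interest to bound the error of a single anisotropic cell without reference to the boundary layer. The proof of Theorem~\ref{th:cells} does not carry over, since it relies on translating the cells by a change of the sizes.

\begin{thebibliography}{99}
\bibitem{ARSY} P.~K. Agarwal, S. Raghvendra, P. Shirzadian, K. Yao. Fast and accurate approximations of the optimal transport in semi-discrete and discrete settings. \emph{Proc. SODA} 2024. arXiv:2311.02172.
\bibitem{ABGLP} A. Alpers, A. Brieden, P. Gritzmann, A. Lyckegaard, H.~F. Poulsen. Generalized balanced power diagrams for 3D representations of polycrystals. \emph{Philos. Mag.} 95 (2015).
\bibitem{AFGK} A. Alpers, M. Fiedler, P. Gritzmann, F. Klemm. Turning grain maps into diagrams. \emph{SIAM J. Imaging Sci.} 16 (2023).
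\bibitem{AHA} F. Aurenhammer, F. Hoffmann, B. Aronov. Minkowski-type theorems and least-squares clustering. \emph{Algorithmica} 20 (1998).
\bibitem{BK} M. Bansil, J. Kitagawa. Quantitative stability in the geometry of semi-discrete optimal transport. \emph{Int. Math. Res. Not.} (2022).
\bibitem{Be} R.~J. Berman. Convergence rates for discretized Monge--Amp\`ere equations and quantitative stability of optimal transport. \emph{Found. Comput. Math.} 21 (2021).
\bibitem{BGK} A. Brieden, P. Gritzmann, F. Klemm. Constrained clustering via diagrams: A unified theory and its application to electoral district design. \emph{European J. Oper. Res.} 263 (2017).
\bibitem{CDM} G. Carlier, A. Delalande, Q. M\'erigot. Quantitative stability of the pushforward operation by an optimal transport map. \emph{Found. Comput. Math.} 25 (2025).
\bibitem{Cs} B. Csik\'os. On the volume of the union of balls. \emph{Discrete Comput. Geom.} 20 (1998).
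\bibitem{DM} A. Delalande, Q. M\'erigot. Quantitative stability of optimal transport maps under variations of the target measure. \emph{Duke Math. J.} 172 (2023).
\bibitem{FG} M. Fiedler, P. Gritzmann. Coresets for weight-constrained anisotropic assignment and clustering. arXiv:2203.10864.
\bibitem{FGK} M. Fiedler, P. Gritzmann, F. Klemm. On resolution coresets for constrained clustering. \emph{J. Comput. Math. Data Sci.} 12 (2024), 100100. arXiv:2204.00893.
\bibitem{Gi} N. Gigli. On H\"older continuity-in-time of the optimal transport map towards measures along a curve. \emph{Proc. Edinb. Math. Soc.} 54 (2011).
\bibitem{LN} W. Li, R.~H. Nochetto. Quantitative stability and error estimates for optimal transport plans. \emph{IMA J. Numer. Anal.} 41 (2021).
\bibitem{Mc} R.~J. McCann. A convexity principle for interacting gases. \emph{Adv. Math.} 128 (1997).
\bibitem{Mo} J. Moser. On Harnack's theorem for elliptic differential equations. \emph{Comm. Pure Appl. Math.} 14 (1961).
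\bibitem{PSSW} M. Prabhu, C. Schwiegelshohn, S. Shyam, E. Waingarten. Coresets for capacitated clustering via dual concentration. arXiv:2611.09600.
\end{thebibliography}

\end{document}
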